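# On the Betti numbers of the $p$-spin spherical landscape below the threshold.

Claude

*Autonomous unpublished manuscript*

**Abstract.**

For the pure $p$-spin spherical model with $p\ge3$, we compute the exponential growth rate of the Betti numbers of the region where the energy density is at most $E$. For every $E$ below the threshold and every fixed $k\ge1$, the mean of the $k$-th Betti number is governed by the complexity $\Sigma_{k+1}(E)$ of the saddles of index $k+1$, one step below the Morse bound $\Sigma_k(E)$. Using a pair estimate of Auffinger and Gold, we obtain the same rate for typical samples whenever it is positive. As a consequence, dropping the modulus of the Hessian determinant improves the count of the connected components of this region. Below the energy at which $\Sigma_2$ vanishes, it makes the count exact with high probability.

## 1. Introduction.

The metastable states of a mean field spin glass are usually counted as solutions of the TAP equations [1]. In the $p$-spin spherical model the angular part of a solution is a stationary point of the Hamiltonian, whatever the temperature [2], and these points are exponentially numerous in the size $N$ [3].

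Cavagna, Giardina and Parisi [4] sorted them by their index $k$. They found that below the threshold energy $E_{th}$ each index has its own complexity, with $\Sigma_0(E)>\Sigma_1(E)>\dots$. They deduced that the modulus of the Hessian determinant may be left out of the count at fixed energy. Their formulas were proved for the mean numbers by Auffinger, Ben Arous and Černý [5]. Second moments were studied by Subag [6] for minima and by Auffinger and Gold [7] for saddles.

Without the modulus, the sum over the stationary points with energy density at most $E$ is the Euler characteristic of the sublevel set [8]. The same number is therefore an alternating sum in two ways: over the indices, and over the Betti numbers $b_k$. The size of each term of the first sum is given in [4]. We ask for the sizes of the terms of the second. A saddle of index $k$ either creates a $k$-cycle or fills a $(k-1)$-cycle, and its Hessian does not tell which.

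The mean Euler characteristic was computed in [9]; see also [10]. Gayet [11] proved that below the threshold the mean of $b_0$, the number of components, has rate $\Sigma_0$. For $k\ge1$ the best published estimate we know is the Morse upper bound $\Sigma_k$, with no lower bound. The saddles surrounding a given minimum were analysed in [12], but that analysis does not decide whether cycles close. In a different setting, that of sparse random Čech complexes in fixed dimension, Bobrowski and Adler [13] observed that most critical points destroy homology. There $b_k$ is comparable to the number of critical points of index $k+1$.

We show that the same shift of the index holds in the pure $p$-spin model, for every $p\ge3$ and all the way up to the threshold. For fixed $k\ge1$ and $E<E_{th}$, the mean of $b_k$ has rate exactly $\Sigma_{k+1}(E)$ (Theorem 1). When this rate is positive it is also the typical one (Theorem 2); this is the only step that relies on [7]. It follows that the count without the modulus approximates $b_0$ exponentially better than the number of minima does (Theorem 3).

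## 2. The complexity.

Fix $p\ge3$. The Hamiltonian is

$$H(s)=-\frac1{\sqrt{2N^{p-1}}}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}s_{i_1}\cdots s_{i_p},\qquad |s|^2=N, \tag{2.1}$$

with independent standard Gaussian couplings. This is the normalization of [4], with repeated indices included so that the law is exactly rotation invariant. The threshold is $E_{th}=-\sqrt{2(p-1)/p}$.

We work on the unit sphere $S$ with

$$f(x)=\frac{2H(\sqrt N x)}{NE_{th}},\qquad \mathbb E f(x)f(y)=\frac{p}{(p-1)N}(x\cdot y)^p . \tag{2.2}$$

The region $H\le NE$ becomes

$$A(\mu)=\{x\in S: f(x)\ge\mu\},\qquad \mu=2E/E_{th},$$

and $E<E_{th}$ means $\mu>2$. We use $E$ and $\mu$ interchangeably as arguments. We write $b_k(\mu)$ for the Betti numbers of $A(\mu)$ over any fixed field. Almost surely $f$ is a Morse function and a given $\mu$ is a regular value.

Write $f(x)=T(x,\dots,x)$ with $T$ a symmetric tensor. Let $W=W(x)$ be the restriction of $(p-1)T(x,\dots,x,\cdot,\cdot)$ to $x^\perp$. The Hessian of $f$ on $S$ is $p\,(W-f(x))$. The matrix $W$ is a GOE matrix with entries of variance $(1+\delta_{ab})/N$, independent of $f(x)$ and $\nabla f(x)$.

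At a stationary point, let $V_x$ be the span of the eigenvectors of $W$ with eigenvalue larger than $f(x)$. These are the unstable directions of $H$, and $\dim V_x$ is the *index*. Let $\mathcal N_k(\mu)$ be the number of stationary points of index $k$ in $A(\mu)$.

For $\mu=2\cosh\varphi$ with $\varphi>0$, put

$$\Delta(\mu)=\sinh\varphi\cosh\varphi-\varphi,\qquad 
\Sigma_k(\mu)=\frac12\log(p-1)-\frac{p-2}{4p}\mu^2-(k+1)\Delta(\mu). \tag{2.3}$$

These are the complexities of [4], and $\mathbb E\,\mathcal N_k=e^{N\Sigma_k+o(N)}$ by [5, Theorem 2.5]. They decrease strictly in $\mu$ and in $k$. Let $E_k$ be the energy at which $\Sigma_k$ vanishes. For $p=3$ one has $E_1\simeq-1.1688$ (called $E_0$ in [4]), $E_2\simeq-1.1669$ and $E_{th}\simeq-1.1547$.

The logarithmic potential of the semicircle law at $\nu>2$ is $\Omega(\nu)=\nu^2/4-1/2-\Delta(\nu)$. For a rotation invariant measurable weight $\Phi\ge0$, the Kac–Rice formula reads

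$$\mathbb E\sum_{\nabla f(x)=0}\Phi(x,f)=\int d\nu\,\rho_N(\nu)\;\mathbb E\Big[\,|\det(W-\nu)|\,\Phi(x,f)\;\Big|\;f(x)=\nu,\ \nabla f(x)=0\Big]. \tag{2.4}$$

The disorder is finite dimensional, so this is the coarea formula, and $\Phi$ may depend on the whole field. The volume of $S$ and the Gaussian densities give

$$\frac1N\log\rho_N(\nu)=\frac12+\frac12\log(p-1)-\frac{p-1}{2p}\nu^2+o(1)=\Sigma_0(\nu)-\Omega(\nu)+o(1),$$

uniformly in $\nu>2$.

Let $G$ be the event that $|T(x_1,\dots,x_p)|\le K$ for all unit vectors $x_i$. For large $K$ its complement has probability at most $e^{-cK^2N}$. By Bézout's theorem there are at most $2p^N$ stationary points. We can therefore fix $K$ so large that the complement of $G$ is negligible in all the first moments below.

On $G$, and for $\mu\le\nu\le K$, the determinant in (2.4) is at most $e^{CN}$. For each $\delta>0$ it exceeds $e^{N(\Omega(\nu)+\delta)}$ with probability at most $e^{-cN^2}$, by concentration of the spectrum [14]. This gives the following rule.

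**Counting rule.** Suppose that a property of $(x,f)$ holds together with $G$ with conditional probability at most $e^{-NI+o(N)}$ in (2.4), uniformly in $\nu\ge\mu$. Then the mean number of stationary points in $A(\mu)$ with this property is at most $e^{N(\Sigma_0(\mu)-I)+o(N)}$.

## 3. The sealed saddles.

We first give a deterministic condition which prevents a saddle from creating a cycle. A stationary point $x$ of index $k\ge1$ is called *sealed* if there is $q_0\in[0,1)$ such that, for $y\in S$,

- (a) $f(y)<f(x)$ whenever $y\cdot x=q_0$;
- (b) $f(y)<f(x)$ whenever $q_0\le y\cdot x<1$ and $y\perp V_x$.

A cycle that crosses $V_x^\perp$ at $x$ must cross it a second time. Condition (a) keeps the cycle inside a cap, and condition (b) forbids a second crossing there.

To make this precise, put $c=f(x)$. By (a), the part of $A(c)$ with $y\cdot x\ge q_0$ is both open and closed in $A(c)$. Define $\pi:A(c)\to V_x$ as the orthogonal projection on this part and as a nonzero constant on the rest. Then $\pi$ is continuous, and $\pi^{-1}(0)=\{x\}$ by (b). It induces a map

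$$\iota_x:H_k\big(A(c),A(c)\setminus\{x\}\big)\longrightarrow H_k\big(V_x,V_x\setminus\{0\}\big), \tag{3.1}$$

whose target is one dimensional. This map has two properties.

- It vanishes on every $k$-cycle of $A(c)$, because $H_k(V_x)=0$.
- It equals $\pm1$ on an embedded $k$-disc in $A(c)$ centred at $x$ and tangent to $V_x$, because $\pi$ is a local diffeomorphism on such a disc at $x$.

Let $\mathcal U_k(\mu)$ be the number of stationary points of index $k$ in $A(\mu)$ that are not sealed.

**Lemma 1.** *For $k\ge1$ we have $b_k\le\mathcal U_k$. Moreover $\mathcal N_1-\mathcal U_1\le\mathcal N_0-b_0\le\mathcal N_1$.*

*Proof.* Lower the level through a critical value $c$, which may carry several stationary points. By Morse theory [8], for small $\epsilon$ the space $H_k(A(c),A(c+\epsilon))$ has a basis made of one disc for each point $x$ of index $k$ on that level, tangent to $V_x$. If $x$ is sealed, $\iota_x$ reads off the coefficient of its disc. This coefficient thus vanishes on the image of $H_k(A(c))$.

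The dimension of that image is therefore at most the number of unsealed points of index $k$ on the level. By the exact sequence of the pair, it bounds the increase of $b_k$.

For the second statement, $\mathcal N_0-b_0$ is the sum over the levels of the ranks of the boundary maps $H_1(A(c),A(c+\epsilon))\to H_0(A(c+\epsilon))$. We have just bounded the dimensions of their kernels. ∎

The same map shows that the cycles filled by different sealed saddles are independent.

**Lemma 2.** *Let $k\ge1$ and $\mu_-\le\mu_+$. Let $x_1,\dots,x_M$ be distinct sealed points of index $k+1$ with $f(x_i)<\mu_-$. Suppose that each $x_i$ is the centre of an embedded $(k+1)$-disc $D_i$ tangent to $V_{x_i}$, with $f>f(x_i)$ on $D_i\setminus\{x_i\}$ and $f\ge\mu_+$ on $\partial D_i$. Then the map $H_k(A(\mu_+))\to H_k(A(\mu_-))$ has rank at least $M$.*

*Proof.* Suppose that $\sum_l a_l\,\partial D_l=\partial C$ for a chain $C$ in $A(\mu_-)$, with the $a_l$ not all zero. Among the indices with $a_i\ne0$ choose one for which $c=f(x_i)$ is smallest. Then $\sum_l a_lD_l-C$ is a cycle of $A(c)$, and $D_i$ is the only one of its terms that meets $x_i$. Applying $\iota_{x_i}$ gives $a_i=0$, a contradiction. ∎

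## 4. Exponential tails around a stationary point.

Each unstable direction lowers the complexity by $\Delta$. We now show that failing to be sealed lowers it by at least one more $\Delta$.

As in [15], we expand the field on the slices of fixed overlap with $x$. For $q\in[0,1)$, $r=1-q^2$ and a unit vector $\omega\perp x$,

$$f(qx+\sqrt r\,\omega)=q^pf(x)+q^{p-1}\sqrt r\;\nabla f(x)\cdot\omega+\sum_{i=2}^p\binom pi q^{p-i}r^{i/2}\,T(x^{p-i},\omega^i). \tag{4.1}$$

Terms of different degree in $\omega$ are independent. Put $P_i=\binom pi q^{2(p-i)}r^i$ and

$$\zeta=\sum_{i\ge2}P_i=1-q^{2p}-pq^{2p-2}r,\qquad 
\zeta'=\sum_{i\ge2}iP_i=pr(1-q^{2p-2}),\qquad t=1-\frac{2\zeta}{\zeta'} .$$

The function $t(q)$ is continuous, takes values in $[0,1-2/p]$, and tends to $0$ as $q\to1$.

Let $F_q(\omega)$ be the last sum in (4.1) divided by $\sqrt{p\zeta'/(p-1)}$. Since $u^i\ge1-i(1-u)$ on $[-1,1]$,

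$$N\,\mathbb E F_q(\omega)F_q(\tilde\omega)=\frac1{\zeta'}\sum_{i\ge2}P_i\,(\omega\cdot\tilde\omega)^i\ \ge\ \omega\cdot\tilde\omega-\frac{1+t}2 , \tag{4.2}$$

with equality for $\omega=\tilde\omega$.

The argument reaches the threshold because of an algebraic identity. Set $z=q^{p-1}$, $a=1-z^2$ and $b=(p-1)r$. Then

$$\zeta=a-bz^2,\qquad \zeta'-\zeta=b-aq^2,\qquad \frac{p-1}{p}\,\zeta'=ab,$$

and expanding both sides shows that

$$ab\,(1-qz)^2-(a-bz^2)(b-aq^2)=(aq-bz)^2\ \ge0 . \tag{4.3}$$

Suppose that $x$ is stationary with $f(x)\ge\mu$, and that $f(qx+\sqrt r\,\omega)\ge f(x)$. Then (4.1) and (4.3) give

$$F_q(\omega)\ \ge\ \mu\,(1-q^p)\frac{\sqrt{ab}}{\zeta'}\ \ge\ \mu\,\frac{\sqrt{\zeta(\zeta'-\zeta)}}{\zeta'}=\frac\mu2\sqrt{1-t^2}. \tag{4.4}$$

In (4.2) and (4.4) the parameters $p$ and $q$ enter the final bounds only through $t$.

**Lemma 3.** *Let $\mu>2$, $q\in[0,1)$ and $j\ge0$. The probability that $x^\perp$ contains orthonormal vectors $\omega,v_1,\dots,v_j$ with*

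$$F_q(\omega)\ge\frac\mu2\sqrt{1-t^2},\qquad v_i\cdot Wv_i\ge\mu\quad(1\le i\le j)$$

*is at most*

$$e^{-N[(j+1)\Delta(\mu)+g(t)]},\qquad g(t)=\frac{\mu^2}4\,t-\operatorname{artanh}t . \tag{4.5}$$

*If the vector $\omega$ is omitted, the bound is $e^{-Nj\Delta(\mu)}$.*

*Proof.* We use the classical comparison with a linear field. For $\lambda,\lambda'\ge0$ consider the Gaussian process

$$Z=\lambda F_q(\omega)+\frac{\lambda'}2\sum_i v_i\cdot Wv_i ,$$

indexed by orthonormal frames. The quadratic part of $F_q$ is a nonnegative multiple of $\omega\cdot W\omega$. Hence the covariances between unlike terms at two frames are nonnegative multiples of squares such as $(\omega\cdot\tilde v_i)^2$, or $(v_i\cdot\tilde v_l)^2$ with $i\neq l$. They vanish when the frames coincide. Using (4.2) and $u^2/2\ge u-1/2$, we get

$$N\,\mathbb E Z\tilde Z\ \ge\ \lambda^2\Big(\omega\cdot\tilde\omega-\frac{1+t}2\Big)+\lambda'^2\sum_i\Big(v_i\cdot\tilde v_i-\frac12\Big),$$

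with equality for equal frames.

Add to $Z$ an independent centred Gaussian constant of variance $[\lambda^2(1+t)+j\lambda'^2]/2N$. Compare the result with $N^{-1/2}(\lambda\,\xi_0\cdot\omega+\lambda'\sum_i\xi_i\cdot v_i)$, where the $\xi_i$ are independent standard Gaussian vectors in $\mathbb R^N$. The variances agree and the first process has the larger covariances. By Slepian's lemma [16] its maximum is stochastically smaller. Therefore

$$\mathbb E\,e^{N\max Z}\le M_t(\lambda)\,M_0(\lambda')^j,\qquad M_t(\lambda)=e^{-N\lambda^2(1+t)/4}\;\mathbb E\,e^{\lambda\sqrt N|\xi_0|}.$$

Write $\lambda=2\sinh\psi$. The inequality $2\sqrt N|\xi_0|\le Ne^\psi+e^{-\psi}|\xi_0|^2$ gives $\mathbb E\,e^{\lambda\sqrt N|\xi_0|}\le e^{N(e^\psi\sinh\psi+\psi)}$.

Now put $t=\tanh\alpha$ and $L=\frac\mu2\sqrt{1-t^2}=\cosh\varphi/\cosh\alpha$, and choose $\psi=\varphi+\alpha$. Then $\cosh\psi-t\sinh\psi=L$, so that

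$$\frac1N\log M_t(\lambda)-\lambda L\ \le\ \sinh\psi\,(\cosh\psi-t\sinh\psi-2L)+\psi=\psi-L\sinh\psi=-\Delta(\mu)-g(t).$$

The same computation with $t=0$ and $\lambda'=2\sinh\varphi$ gives $-\Delta(\mu)$ for each $v_i$. Markov's inequality proves (4.5). The last statement is the case $\lambda=0$. ∎

The function $g$ vanishes at $0$ and increases up to $t=\tanh\varphi$, where

$$g(\tanh\varphi)=\sinh\varphi\cosh\varphi-\varphi=\Delta(\mu). \tag{4.6}$$

Reaching the slice with this value of $t$ thus costs at least as much as two unstable directions.

**Proposition 4.** *For $\mu>2$ and fixed $k\ge1$,*

$$\mathbb E\,\mathcal U_k\le e^{N\Sigma_{k+1}+o(N)},\qquad \mathbb E\sum_{l\ge k}\mathcal N_l\le e^{N\Sigma_k+o(N)}. \tag{4.7}$$

*Proof.* The second bound, which is known [5], follows from the counting rule and the last statement of Lemma 3.

For the first, let $q_0$ be the smallest number in $[0,1)$ such that $t(q)\le\tanh\varphi$ on $[q_0,1)$. Then $g(t(q))\ge0$ on this interval, and either $t(q_0)=\tanh\varphi$ or $q_0=0$. Condition on $f(x)=\nu\ge\mu$ and $\nabla f(x)=0$; this does not change the law of $W$ and of the $F_q$. We bound the probability that $x$ has index $k$ and that (a) or (b) fails with this $q_0$.

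*Failure of (a) when $t(q_0)=\tanh\varphi$.* Some $\omega$ satisfies (4.4) at $q_0$. The space $V_x\cap\omega^\perp$ has dimension at least $k-1$, and its unit vectors satisfy $v\cdot Wv\ge\mu$. Lemma 3 with $j=k-1$, together with (4.6), gives the bound $e^{-N(k+1)\Delta}$.

*Failure of (a) when $q_0=0$.* The field $F_0$ has degree $p\ge3$ in $\omega$, so it is independent of $W$. The two statements of Lemma 3 give $e^{-N(\Delta+g(t(0)))}\,e^{-Nk\Delta}\le e^{-N(k+1)\Delta}$.

*Failure of (b).* Now (4.4) holds for some $q\in[q_0,1)$ and some $\omega\perp V_x$, so we can take $j=k$. It remains to handle the union over $q$. The coefficients of the terms $T(x^{p-i},\omega^i)$ in $F_q$ extend continuously to $q=1$, because $\zeta'\sim p(p-1)r^2$. On $G$, the map $q\mapsto F_q$ therefore has a modulus of continuity in the uniform norm that depends only on $p$ and $K$.

Given $\mu'\in(2,\mu)$, we can thus choose a finite grid in $[q_0,1)$, independent of $N$, such that the event of Lemma 3 with $\mu'$ in place of $\mu$ occurs at some grid point. At each grid point the exponent in (4.5) is at least $(k+1)\Delta(\mu')-(\mu^2-\mu'^2)/4$. Letting $\mu'\uparrow\mu$ gives the bound $e^{-N(k+1)\Delta+o(N)}$.

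The counting rule with $I=(k+1)\Delta(\mu)$ concludes the proof. ∎

## 5. The complexity of the cycles.

Proposition 4 can be used twice. At index $k$ it bounds $b_k$ from above. At index $k+1$ it says that almost all saddles are sealed, and Lemma 2 turns them into $k$-cycles.

**Theorem 1.** *For $p\ge3$, $E<E_{th}$ and fixed $k\ge1$,*

$$\lim_{N\to\infty}\frac1N\log\mathbb E\,b_k(E)=\Sigma_{k+1}(E). \tag{5.1}$$

*Proof.* The upper bound follows from Lemma 1 and (4.7). For the lower bound put $j=k+1$.

*Choice of the saddles.* Take $\theta\in(\mu,\mu+1)$, to be brought close to $\mu$, and put $\gamma=\frac12\min(\theta-\mu,\mu-2)$. Take then $d\in(0,\gamma/2)$ and $\delta\in(0,d/2)$. We write $o_\delta$ for a quantity that tends to zero when first $N\to\infty$ and then $\delta\to0$.

Call a stationary point a *candidate* if

- $|f(x)-(\mu-d)|<\delta$;
- $W(x)$ has $j$ eigenvalues within $\delta$ of $\theta$, and all the others in $(-2-\delta,2+\delta)$;
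- the spectral distribution of $W(x)$ is within $\delta$ of the semicircle law in the bounded Lipschitz distance.

A candidate has index $j$. All eigenvalues of $W-f(x)$ have modulus at least $\gamma$, and

$$|\det(W-f(x))|=e^{N(\Omega(\mu-d)+o_\delta)}. \tag{5.2}$$

Let $X$ be the number of candidates if $G$ holds, and zero otherwise.

On $G$ the third derivatives of $f$ are bounded. Hence there is $\varrho\in(0,1)$, depending only on $p,K,\gamma$, such that at every candidate

$$f(\exp_xv)\ge f(x)+\gamma|v|^2\qquad\text{for } v\in V_x,\ |v|\le\varrho .$$

We require $2d\le\gamma\varrho^2$. The discs $\{\exp_xv\}$ then satisfy the hypotheses of Lemma 2 with $\mu_\pm=\mu\pm d/2$. Let $R$ be the rank of $H_k(A(\mu+d/2))\to H_k(A(\mu-d/2))$. This map factors through $H_k(A(\mu))$, so

$$b_k(\mu)\ \ge\ R\ \ge\ X-\mathcal U_j(\mu-2d). \tag{5.3}$$

*Counting the candidates.* We tilt by a spherical integral, as in [17]. Write $\theta=\sigma+1/\sigma$ with $\sigma>1$ and define

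$$w(W)=\int dV\,\exp\Big(\frac{N\sigma}2\operatorname{Tr}V^{\mathsf T}WV-\frac{Nj\sigma^2}4\Big),\qquad Y=\mathbf 1_G\sum_{x\text{ candidate}}w(W(x)),$$

where $dV$ is the uniform probability on orthonormal $j$-frames in $x^\perp$.

The weight $w$ is the density, with respect to the GOE law, of a GOE matrix plus $\sigma VV^{\mathsf T}$. In that ensemble the $j$ largest eigenvalues tend to $\sigma+1/\sigma$, while the others follow the semicircle law and their extremes tend to $\pm2$ [18]. The spectral conditions on a candidate thus have tilted probability tending to one. By (2.4) and (5.2),

$$\mathbb EY=e^{N(\Sigma_0(\mu-d)+o_\delta)}. \tag{5.4}$$

To bound $w$ at a candidate, put $\theta'=\theta+2\delta$. Let $M$ be a compression of $W$ to a subspace of dimension $m\ge N-j$, and let $v$ be a uniform unit vector in that subspace. We use the inequality $e^{-\sigma u}\le(e\sigma u)^{-1}$ with $u=v\cdot(\theta'-M)v>0$, and the identity $\mathbb E_v\,u^{-m/2}=\det(\theta'-M)^{-1/2}$. They give

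$$\mathbb E_v\,e^{N\sigma\,v\cdot Mv/2}\le e^{N\sigma\theta'/2}\,(e\sigma)^{-m/2}\det(\theta'-M)^{-1/2}.$$

By interlacing, the determinant equals $e^{N(\Omega(\theta)+o_\delta)}$, where $\Omega(\theta)=\log\sigma+1/(2\sigma^2)$. Integrating over the columns of $V$ one at a time, we obtain

$$\frac1N\log w\ \le\ j\Big(\frac{\sigma^2-\sigma^{-2}}4-\log\sigma\Big)+o_\delta=j\Delta(\theta)+o_\delta . \tag{5.5}$$

It follows that $\mathbb EX\ge e^{N(\Sigma_*+o_\delta)}$, with

$$\Sigma_*=\Sigma_0(\mu-d)-j\Delta(\theta).$$

As $\theta\downarrow\mu$ and $d\downarrow0$, the rate $\Sigma_*$ tends to $\Sigma_j(\mu)$. It eventually exceeds $\Sigma_{j+1}(\mu-2d)$, which by (4.7) bounds the rate of the last term of (5.3). Taking means in (5.3) proves the theorem. ∎

## 6. Typical samples.

To pass from the mean to a typical sample we need the following result. It is Corollary 3.6 of the preprint [7], combined with Theorem 1.2 there.

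**Pair estimate (Auffinger and Gold).** *Let $p\ge3$, $j\ge0$, $E_j<E<E_{th}$ and $\varepsilon>0$. Consider the pairs of stationary points of index $j$ with energy densities below $E$ and with $\varepsilon<|x\cdot y|<1$. There is $\kappa>0$ such that their mean number is at most $e^{N(2\Sigma_j(E)-\kappa)}$ for large $N$.*

**Theorem 2.** *Let $p\ge3$ and fix $k\ge1$.*

*(i) If $E<E_{k+1}$, then with probability tending to one $b_l(E)=0$ for all $l\ge k$. If $E<E_2$, then with probability tending to one every component of the sublevel set is contractible.*

*(ii) If $E_{k+1}<E<E_{th}$, then $\frac1N\log b_k(E)\to\Sigma_{k+1}(E)$ in probability.*

*Proof.* For $E<E_{k+1}$, (4.7) shows that with high probability $\mathcal U_k=0$ and there is no point of index larger than $k$. Lemma 1 then gives the first claim. For $k=1$ the sublevel set has the homotopy type of a graph without cycles, which gives the second.

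The upper bound in (ii) is Markov's inequality. For the lower bound we keep the notation of section 5 and show that, for a suitable choice of $\theta$ and $d$,

$$\mathbb EY^2\le e^{No_\delta}(\mathbb EY)^2. \tag{6.1}$$

We fix a small $\varepsilon$ first, then $\theta$ close to $\mu$, then $d$. We split the pairs of candidates according to $q=x\cdot y$.

*Pairs with $y=\pm x$.* By (5.5) they contribute at most $2e^{N(j\Delta(\theta)+o_\delta)}\,\mathbb EY$. This is within (6.1), since $\Sigma_j(\mu)>0$ allows us to assume $\Sigma_*>0$.

For the other pairs we use the two-point Kac–Rice formula. The values and gradients of $f$ at $x$ and at $y\ne\pm x$ form a nondegenerate Gaussian vector, because $p\ge3$.

*Pairs with $|q|\le\varepsilon$.* We compare the Kac–Rice integrand with the product of two one-point integrands.

- The volume of the pairs gives a factor $(1-q^2)^{(N-3)/2}$.
- The gradient components orthogonal to $x$ and $y$ have correlation $q^{p-1}$, and give a factor $(1-q^{2p-2})^{-(N-2)/2}$.
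- The values $f(x)$ and $f(y)$ have correlation $q^p$ with each other, and $O(|q|^{p-1})$ with the two remaining gradient components. They give a factor $e^{NO(|q|^3)}$.

Up to powers of $N$, the product is $e^{N(-q^2/2+O(|q|^3))}$, which is at most one for small $\varepsilon$. The determinants are given by (5.2). It remains to show that the conditional mean of $w(W(x))\,w(W(y))$ is bounded.

For frames $V\perp x$ and $V'\perp y$, put $\ell=\operatorname{Tr}V^{\mathsf T}W(x)V$, $\ell'=\operatorname{Tr}V'^{\mathsf T}W(y)V'$ and

$$Q=|V^{\mathsf T}y|^2+|V'^{\mathsf T}x|^2+\|V^{\mathsf T}V'\|_{HS}^2 .$$

The conditional mean of $f$ is a polynomial in the coordinates of the plane of $x$ and $y$, with coefficients smooth in $q$ and independent of $N$. At $q=0$ it is $u\mapsto f(x)(x\cdot u)^p+f(y)(y\cdot u)^p$, which contributes nothing to $W(x)$ or $W(y)$. The conditional mean of $\ell+\ell'$ is therefore $O(|q|)\,Q$.

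The conditional variance of $\ell+\ell'$ is at most the unconditional one. Differentiating (2.2) shows that the latter is $4(j+\Gamma)/N$, where

$$\Gamma=\sum_{i,l}\Big[q^{p-2}(v_i\cdot v'_l)^2+2(p-2)q^{p-3}(v_i\cdot v_l')(v_i\cdot y)(x\cdot v_l')+\binom{p-2}2q^{p-4}(v_i\cdot y)^2(x\cdot v_l')^2\Big].$$

The last term is absent for $p=3$. The three numbers $|V^{\mathsf T}y|$, $|V'^{\mathsf T}x|$ and $\|V^{\mathsf T}V'\|_{op}$ are at most one. The inequality of arithmetic and geometric means then gives

$$\Gamma\le(c_p+O(|q|))\,Q,\qquad c_3=\tfrac23,\quad c_4=\tfrac12,\quad c_p=0\ \ (p\ge5).$$

So the conditional mean of $w(W(x))\,w(W(y))$ is at most

$$\iint dV\,dV'\,\exp\Big[\frac N2\big(\sigma^2c_p+O(\varepsilon)\big)Q\Big]. \tag{6.2}$$

Let $v$ be a uniform unit vector in a subspace of dimension $N-O(1)$, and let $\Pi$ be a projection of bounded rank. The Beta distribution shows that $\mathbb E\,e^{cN|\Pi v|^2}$ is bounded for $c<1/2$. Apply this to the columns of $V'$ one at a time, with $\Pi$ the projection on the span of $x$ and $V$. Then apply it to the columns of $V$, with $\Pi$ the projection on $y$. We find that (6.2) is bounded if $\sigma^2c_p<1$ and $\varepsilon$ is small.

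This condition has to be checked only for $p=3$ and $p=4$. Since $\Sigma_j(\mu)>0$ and $j\ge2$,

$$2\varphi^3\le3\Delta(\mu)<\frac12\log(p-1)-\frac{p-2}p .$$

For $p=3$ this gives $\varphi<0.19$ and $e^{2\varphi}<3/2$. For $p=4$ it gives $\varphi<0.3$ and $e^{2\varphi}<2$. As $\sigma\to e^\varphi$ when $\theta\to\mu$, a single $\varepsilon$ works for all $\theta$ close to $\mu$. We fix it, and with it the constant $\kappa$ of the pair estimate.

*Pairs with $\varepsilon<|q|<1$.* On $G$, the gap $\gamma$ and the bound on third derivatives keep every other stationary point at a fixed distance from $\pm x$. So $|q|\le1-\varepsilon_1$, where $\varepsilon_1>0$ depends only on $p,K,\gamma$.

The candidates lie just outside $A(\mu)$, and we move them inside. In the Kac–Rice integral, raise the conditioned values $f(x)$ and $f(y)$ by $2d$ and leave the independent remainder of the field unchanged. For $|q|\le1-\varepsilon_1$ this changes the Gaussian density by a factor $e^{O(d)N}$, and the Hessians by $O(d)$ in operator norm. For small $d$ the gap then preserves the indices, and the determinants change by a factor $e^{O(d)N}$. The constants here do not depend on $d$, $\delta$ or $N$.

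The shifted pairs are among those counted in the pair estimate. By (5.5), the contribution to $\mathbb EY^2$ is at most

$$\exp N\big[\,2\Sigma_0(\mu)+2j(\Delta(\theta)-\Delta(\mu))-\kappa+O(d)+o_\delta\,\big].$$

Choose $\theta$ with $2j(\Delta(\theta)-\Delta(\mu))<\kappa/2$, and then $d$ small. Since $\Sigma_0(\mu)<\Sigma_0(\mu-d)$, this completes the proof of (6.1).

*From (6.1) to high probability.* Fix $\eta>0$ with $\Sigma_*-\eta>\Sigma_{j+1}(\mu-2d)$. Let $B$ be the set of couplings for which $R\ge e^{N(\Sigma_*-\eta)}$.

By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with probability at least $e^{No_\delta}$. On this event (5.4) and (5.5) give $X\ge2e^{N(\Sigma_*-\eta)}$, for small $\delta$ and large $N$. By (4.7), $\mathcal U_j(\mu-2d)$ exceeds $e^{N(\Sigma_*-\eta)}$ with probability at most $e^{-cN}$, where $c>0$ does not depend on $\delta$. The set $B$ does not depend on $\delta$ either, so (5.3) gives $\mathbb P(B)\ge e^{-o(N)}$.

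We finish by combining this with concentration, a device that goes back to Frieze [19]. By Gaussian concentration [16], for every $c>0$ the vector $J$ lies within distance $c\sqrt N$ of some $J'\in B$ with probability tending to one. For small $c$ the corresponding fields satisfy $\sup|f-f'|\le d/2$. As in the stability theorem of [20], we then have

$$\{f'\ge\mu+d/2\}\subset\{f\ge\mu\}\subset\{f'\ge\mu-d/2\}.$$

Hence $b_k(\mu)$ is at least the rank $R$ of the field $f'$, which is at least $e^{N(\Sigma_*-\eta)}$. Finally, $\Sigma_*-\eta$ can be taken arbitrarily close to $\Sigma_{k+1}(\mu)$. ∎

For $E>E_{th}$ there is, with high probability, no stationary point of index $k+1$ above the level $E$ [5, Theorem 2.14]. The $k$-th homology of the sublevel set then injects into that of the sphere, and so it vanishes. Apart from the two endpoints, $k$-cycles are therefore present in a typical sample exactly for $E_{k+1}<E<E_{th}$.

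## 7. The modulus.

We can now compare three ways of counting the components of the sublevel set. The count with the modulus is $\mathcal N=\sum_k\mathcal N_k$. The count of the minima is $\mathcal N_0$. The count without the modulus is $\chi=\sum_k(-1)^k\mathcal N_k$.

**Theorem 3.** *For $p\ge3$ and $E<E_{th}$,*

$$\mathbb E(\mathcal N-b_0)=e^{N\Sigma_1+o(N)},\qquad \mathbb E(\mathcal N_0-b_0)=e^{N\Sigma_1+o(N)},\qquad \mathbb E|b_0-\chi|=e^{N\Sigma_2+o(N)}. \tag{7.1}$$

*If $E<E_2$, then $\chi=b_0$ with probability tending to one. If $E_2<E<E_{th}$, then $b_0>\chi$ with probability tending to one, and $\frac1N\log(b_0-\chi)\to\Sigma_2(E)$ in probability.*

*Proof.* The second estimate follows from Lemma 1, because $\mathbb E\,\mathcal N_1$ has rate $\Sigma_1$ and $\mathbb E\,\mathcal U_1$ has rate at most $\Sigma_2$. The first follows from the second and (4.7).

For the remaining claims we use $\chi=\sum_k(-1)^kb_k$. Together with Lemma 1 and the Morse inequalities, it gives

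$$|b_0-\chi-b_1|\le\mathcal U_2+\sum_{l\ge3}\mathcal N_l .$$

By (4.7) the right side has mean at most $e^{N\Sigma_3+o(N)}$. The claims follow from Theorems 1 and 2 with $k=1$ and Markov's inequality. Only the last one uses the pair estimate. ∎

## 8. Conclusions.

Below the threshold of the pure $p$-spin spherical model, the complexities of [4] have a topological meaning. The rate $\Sigma_0$ counts the components of the sublevel set. The rate $\Sigma_1$ counts the minima in excess of one per component. For $k\ge1$, the rate $\Sigma_{k+1}$ counts the independent $k$-cycles. The reason is that, on average, all but an exponentially small fraction of the saddles of a given index destroy homology. Each Morse inequality $b_k\le\mathcal N_k$ with $k\ge1$ therefore overestimates the mean by the same factor $e^{N\Delta+o(N)}$.

This also sharpens the justification for dropping the modulus. In [4] the signs are harmless because saddles are rare. If the aim is to count components, the signs do more: the negative term $-\mathcal N_1$ removes the excess minima, and what remains is an error of rate $\Sigma_2$. With high probability there is no error at all below $E_2$.

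Our results concern fixed $k$ and exponential order only. They say nothing about $E=E_{th}$, where $\Delta$ vanishes and all the $\Sigma_k$ meet. The identity (4.3) is specific to the pure model, and we do not know whether the shift of the index persists for mixtures.

## References.

[1] Thouless D J, Anderson P W and Palmer R G 1977 *Phil. Mag.* **35** 593

[2] Kurchan J, Parisi G and Virasoro M A 1993 *J. Phys. I France* **3** 1819

[3] Crisanti A and Sommers H-J 1995 *J. Phys. I France* **5** 805

[4] Cavagna A, Giardina I and Parisi G 1997 *On the stationary points of the TAP free energy*; 1998 *Phys. Rev.* B **57** 11251

[5] Auffinger A, Ben Arous G and Černý J 2013 *Comm. Pure Appl. Math.* **66** 165

[6] Subag E 2017 *Ann. Probab.* **45** 3385

[7] Auffinger A and Gold J 2020 *The number of saddles of the spherical $p$-spin model*, arXiv:2007.09269

[8] Milnor J 1963 *Morse Theory* (Princeton University Press)

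[9] Auffinger A and Ben Arous G 2013 *Ann. Probab.* **41** 4214

[10] Kent-Dobias J 2024 *On the topology of solutions to random continuous constraint satisfaction problems*, arXiv:2409.12781

[11] Gayet D 2021 *Asymptotic topology of excursion and nodal sets of Gaussian random fields*, arXiv:2104.05276, Theorem 1.14

[12] Ros V, Biroli G and Cammarota C 2019 *EPL* **126** 20003; Ros V 2019 *Distribution of rare saddles in the $p$-spin energy landscape*, arXiv:1912.04708

[13] Bobrowski O and Adler R J 2011 *Distance functions, critical points, and the topology of random Čech complexes*, arXiv:1107.4775, section 4.3

[14] Guionnet A and Zeitouni O 2000 *Electron. Commun. Probab.* **5** 119

[15] Subag E 2017 *Invent. Math.* **210** 135

[16] Ledoux M and Talagrand M 1991 *Probability in Banach Spaces* (Springer, Berlin)

[17] Guionnet A and Husson J 2020 *Ann. Probab.* **48** 1436

[18] Capitaine M, Donati-Martin C and Féral D 2009 *Ann. Probab.* **37** 1

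[19] Frieze A M 1990 *Discrete Math.* **81** 171

[20] Cohen-Steiner D, Edelsbrunner H and Harer J 2007 *Discrete Comput. Geom.* **37** 103
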